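# How Many Sources Does Transfer Learning Need? Tight Bounds for Tasks Formed by Pairs of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer guarantees are useful when a source close to the target is available. We ask how many sources must be trained for this to hold for every target. Given $K$ classes, each pair of classes defines a binary task, and we measure closeness by the transfer distance, the target excess risk of the best source classifier. When every task can be solved without error, we show that $\Theta(K^{1+1/q})$ sources, with $q=\lfloor 1/(1-2\Delta)\rfloor$, are sufficient and in the worst case necessary to place one within distance $\Delta$ of every target. The exponent jumps at $\Delta=1/4,1/3,3/8,\dots$, and bounded VC dimension does not lower it. We then let each target combine the outputs of $r$ sources. For $\Delta\le 1/4$ the number of sources needed becomes $K^{1+\Theta(1/(1+\tau))}$, where $\tau=\log r/\log(1/\Delta)$. Thus $K^{1+\varepsilon}$ sources give arbitrarily small error on all tasks with $r$ independent of $K$, and the right value of $r$ is $\Delta^{-\Theta(1/\varepsilon)}$. With a larger $r$, still independent of $K$, the same holds for arbitrary class distributions.

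## 1 Introduction

Transfer learning replaces scarce target data by a model trained on a related source. Its theory usually fixes the source and the target, and bounds the target error in terms of their distance. Someone who maintains a collection of trained models faces an earlier decision: which sources to train, so that every future target finds a useful one.

Our starting point is the paper *Fundamental Limits of Transfer Learning in Binary Classifications* (FLTL below). It measures similarity by the transfer distance and proves minimax lower bounds for one source and for several. In its experiments every task is a pair of classes, such as CricketBowling versus TableTennis, and the best target error is taken to be zero. Sources that share a class with the target turn out to be closer than those that do not.

A data set with $K$ classes contains $\binom K2$ such tasks, and they overlap heavily. Does this overlap alone force transfer to be possible? How many tasks must be trained before all the others are solved to accuracy $\Delta$? How much does it help to combine sources? We answer these questions with no assumption that the classes resemble each other.

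Our contributions are the following.

- For one source per target and separable classes, we find the number of sources up to a constant factor at every $\Delta$. It is quadratic in $K$ when $\Delta<1/4$.
- For $r$ sources per target, we find the excess of the exponent over one, up to universal constant factors, jointly in $r$ and $\Delta$.
- We show that $K^{1+\varepsilon}$ sources and a bounded $r$ suffice even without separability.

## 2 Prior Works

Ben-David et al. (2010), Hanneke & Kpotufe (2019) and FLTL bound the target risk for given sources. They do not ask how many sources are needed for a close one to exist.

The closest setting is that of Baena et al. (2024). They attach a model to each pair of classes and study which other pairs it separates exactly, which corresponds to $\Delta=0$ and $r=1$. If each class is a single point, $K-1$ sources suffice by Bondy (1972). Ahn et al. (2020) show that all pairs are needed for perfect accuracy when classifiers may answer adversarially on unfamiliar classes. In our setting those answers are arbitrary but fixed, so they can be exploited.

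The closest bound comes from private hypothesis selection. Kamath et al. (2025) show that $4K^{3/2}\sqrt{\log K}$ of the pairwise Bayes classifiers preserve one sixth of every pairwise total variation distance. They do not assume separability, and their lower bound concerns abstract digraphs rather than distributions. For separable classes their guarantee corresponds to $\Delta=5/12$, where we obtain $O(K^{7/6})$. Their argument on triangles is the length-two case of our argument on paths. I know of no earlier subquadratic bound that gives arbitrarily small error from a bounded number of sources per target.

Several tools are borrowed. Theorem 1 uses the graphs of Conlon (2019), and its path count is an elementary relative of the theta graph bounds of Faudree & Simonovits (1983) and Bukh & Tait (2020). Lower bounds from large girth are standard for spanners and metric embeddings (Matoušek, 1996). We also use the sampling idea of Clarkson (1995), and an energy increment of the kind used in multicalibration (Hébert-Johnson et al., 2018).

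## 3 Problem Formulation

Let $\mu_1,\dots,\mu_K$ be distributions on a domain $\chi$, one for each class. Let $\mathcal H$ be a hypothesis class closed under $h\mapsto 1-h$. The distribution $\mathbb P_{ab}$ draws a uniform label $y\in\{0,1\}$, and then draws $x\sim\mu_a$ if $y=1$ and $x\sim\mu_b$ otherwise.

**Definition 1** *(Pool)* A pool consists of $\mu_1,\dots,\mu_K$, the class $\mathcal H$, and a risk minimizer $h_{ab}\in\mathcal H$ for each $\mathbb P_{ab}$, with $h_{ba}=1-h_{ab}$. It is *separable* if every $h_{ab}$ has zero error on $\mathbb P_{ab}$.

A *task* is an unordered pair $e=\{a,b\}$, which we also view as an edge on the vertex set $[K]$. For $a<b$ we write $\mathbb P_e=\mathbb P_{ab}$ and $h_e=h_{ab}$. The excess risk of a classifier $g$ is
$$\mathcal E_{ab}(g)=\mathbb P_{ab}[g(x)\ne y]-\mathbb P_{ab}[h_{ab}(x)\ne y].$$
The transfer distance of FLTL is $\rho(\mathbb P_{a'b'},\mathbb P_{ab})=\mathcal E_{ab}(h_{a'b'})$.

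**Definition 2** *(Library)* Fix $r\ge1$ and $0\le\Delta<1/2$. A set $S$ of tasks, called a library of sources, *serves* a task $e$ if there is $T\subseteq S$ with $|T|\le r$ such that some Boolean function of $(h_t(x))_{t\in T}$ has excess risk at most $\Delta$ on $e$. Let $N_r(K,\Delta)$ be the least $N$ such that every separable pool of $K$ classes has a library of at most $N$ sources serving all tasks.

The library may depend on the pool. In a separable pool with $r=1$, a task is served exactly when some source, possibly with its two labels swapped, is within transfer distance $\Delta$ of it.

Asymptotic notation refers to $K\to\infty$ with the other parameters fixed. We write $\mu(\phi)=\int\phi\,d\mu$. A path has distinct vertices, while a walk need not.

## 4 Main Results

We begin with one source per target.

**Theorem 1** *Let $0\le\Delta<1/2$ and $q=\lfloor 1/(1-2\Delta)\rfloor$. Then*
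$$N_1(K,\Delta)=\Theta\big(K^{1+1/q}\big).$$
*The lower bound holds for pools in which all risk minimizers are unique and the VC dimension of $\mathcal H$ is bounded in terms of $q$ alone.*

**Remark 1** *(The first thresholds)*

| $\Delta$ | $[0,\frac14)$ | $[\frac14,\frac13)$ | $[\frac13,\frac38)$ | $[\frac38,\frac25)$ |
|---|---|---|---|---|
| Order of $N_1$ | $K^2$ | $K^{3/2}$ | $K^{4/3}$ | $K^{5/4}$ |

**Remark 2** *(Sharing a class)* In a separable pool, the errors of $h_{ab}$ on $\mathbb P_{ac}$ and on $\mathbb P_{cb}$ sum to $1/2$. So tasks that share a class have average transfer distance exactly $1/4$, whatever the classes are. This is the first threshold.

No single source breaks the quadratic barrier below $1/4$ in the worst case. A bounded number of sources used together does.

**Theorem 2** *Let $0<\Delta\le1/4$, $r\ge1$ and $\tau=\log r/\log(1/\Delta)$. Then*
$$\Omega\Big(K^{1+\frac1{16\tau+42}}\Big)\le N_r(K,\Delta)\le O\Big(K^{1+\min\{1,\,8/\tau\}}\Big).$$

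**Remark 3** *(A power law)* Let $\varepsilon\le 1/84$. For libraries of size $O(K^{1+\varepsilon})$, the condition $r\ge\Delta^{-8/\varepsilon}$ is sufficient and $r\ge\Delta^{-1/(32\varepsilon)}$ is necessary. Equivalently, the worst-case error attainable with such a library decays as $r^{-\Theta(\varepsilon)}$.

The last result removes separability.

**Theorem 3** *For all $0<\Delta<1/2$ and $\varepsilon>0$ there are $r$ and $C$ such that every pool of $K$ classes, separable or not, has a library of at most $CK^{1+\varepsilon}$ sources serving all tasks.*

**Remark 4** *(Target samples)* A library offers at most $K^{2r}2^{2^r}$ combined classifiers. Empirical risk minimization over them with $n_T$ target samples has expected excess risk at most $\Delta+O\big(\sqrt{(r\log K+2^r)/n_T}\big)$. This does not depend on $\mathcal H$.

**Remark 5** *(What remains open)* The constants in the exponent of Theorem 2 do not match. The proof of Theorem 3 gives an $r$ that is roughly doubly exponential in $1/\varepsilon$, and I do not know whether that is necessary. The lower bounds use constructed hypothesis classes, so particular classes may need fewer sources.

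## 5 Proof Outline

In a separable pool, the function $c\mapsto\mu_c(h_{ab})$ falls from $1$ to $0$ along any path from $a$ to $b$. Hence $h_{ab}$ serves an edge of every such path of length at most $q$. A dense graph of unserved tasks has many short paths, so some source serves many of its edges. The matching lower bound rests on the following result.

**Proposition 1** *(Conlon, 2019)* *For every $q\ge2$ there is $\ell$ such that, for every $K$, some graph with $K$ vertices and $\Omega(K^{1+1/q})$ edges has at most $\ell$ paths of length $q$ between any two vertices.*

For Theorem 2, consider a set of tasks none of which is served by the others. The two classes of each task can be partly coupled so that any $r$ other sources give equal outputs. We glue these couplings along walks of doubling length. Each doubling roughly squares the coupled mass and reduces the number of sources that can be fooled. In a dense graph some walk closes into a cycle. The classifier of one edge then cannot tell its own two classes apart, a contradiction. Theorem 3 uses the same doubling, with likelihood ratios in place of couplings.

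## 6 Appendix

### 6.1 Proof of Theorem 1

Put $f_{ab}(c)=\mu_c(h_{ab})$. The error of $h_{ab}$ on $\mathbb P_{cc'}$ is $\frac12(1-f_{ab}(c)+f_{ab}(c'))$. So the source $\{a,b\}$ serves $\{c,c'\}$ exactly when
$$|f_{ab}(c)-f_{ab}(c')|\ge1-2\Delta,\qquad\text{where }\ \tfrac1{q+1}<1-2\Delta\le\tfrac1q. \tag{6.1}$$

**Upper bound.** The case $q=1$ is trivial, so let $q\ge2$ and $M=8qK^{1+1/q}$. Suppose the graph $G$ of unserved tasks has $m\ge M$ edges. Let $t\ge1$ be the largest number of them served by a single source. Let $p_j$ be the largest number of paths of length $j$ in $G$ with given endpoints, so $p_0=p_1=1$.

Since $f_{ab}(a)=1$ and $f_{ab}(b)=0$, every path of length $j\le q$ from $a$ to $b$ has a step $(u,v)$ with $f_{ab}(u)-f_{ab}(v)\ge1/q$. By (6.1) there are at most $t$ such directed edges. Cutting the path at that step gives
$$p_j\le t\sum_{i=0}^{j-1}p_i\,p_{j-1-i}\qquad(2\le j\le q).$$
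By induction $p_j\le C_jt^{j-1}$ for $1\le j\le q$, where $C_j\le4^j$ is the Catalan number.

The graph $G$ has a subgraph of minimum degree at least $m/K\ge2q$. So some vertex starts at least $(m/2K)^q$ paths of length $q$. Therefore $(m/2K)^q\le K4^qt^{q-1}$, which gives $t\ge(m/M)^{q/(q-1)}$.

Repeatedly add the source that serves the most unserved tasks. While $2^iM\le m<2^{i+1}M$, this takes at most $2M\cdot2^{-i/(q-1)}$ steps. The sum over $i\ge0$ is $O(qM)$. When fewer than $M$ tasks remain, add them all.

**A graph with few short paths.** We need a graph $G$ on $[K]$ with $\Omega(K^{1+1/q})$ edges and at most $L=L(q)$ paths of length *at most* $q$ between any two vertices. For $q=1$ take the complete graph.

For $q\ge2$ take the graph of Proposition 1, with $m$ edges. Repeatedly delete all edges at a vertex of positive degree below $m/2K$. At least $m/2$ edges remain. Suppose two vertices were now joined by $\ell+1$ paths of length $j<q$. For large $K$, we could extend all of them by a common path of length $q-j$ through new vertices, contradicting Proposition 1. So $L=q\ell$ works.

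**The pool.** Let $d_a(c)$ be the distance from $a$ to $c$ in $G$. Take $\chi=[K]\times\{0,\dots,q\}\times\{\pm1\}$, and let $\mu_c$ be uniform on the points with first coordinate $c$. Define
$$s_a(c,u,\sigma)=\big(u+1-2d_a(c)\big)_++\frac{\sigma a}{2K},\qquad h_{ab}=\mathbf 1[s_a>s_b],\qquad \mathcal H=\{h_{ab}:a\ne b\}.$$
The second term of $s_a$ only breaks ties, and does so by a fair coin. With $d=\min(d_a,d_b)$ we get
$$f_{ab}(c)=\frac12+\operatorname{sgn}\big(d_b(c)-d_a(c)\big)\,\frac{(q+1-2d(c))_+}{2(q+1)},$$
which is read as $1/2$ when $d(c)=\infty$. This equals $1$ exactly at $c=a$ and $0$ exactly at $c=b$. So the pool is separable and its minimizers are unique.

**Each source serves few edges.** Suppose $\{a,b\}$ serves an edge $\{c,c'\}$ of $G$. Then $f_{ab}$ changes by more than $1/(q+1)$ across that edge. Since $d$ is $1$-Lipschitz, the signs at $c$ and $c'$ differ. By symmetry, assume $j:=d_a(c)<d_b(c)$ and $d_b(c')\le d_a(c')$.

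A shortest path from $a$ to $c$ stays in $\{d_a<d_b\}$, and one from $c'$ to $b$ stays in $\{d_b\le d_a\}$. Together with the edge, they form a path from $a$ to $b$ of length $j+1+d_b(c')$. There are two cases.

- If $d_b(c')=d_a(c')$, the length is at most $2j+2$. The change in $f_{ab}$ is $(q+1-2j)_+/(2q+2)$, which forces $2j+2\le q$.
- If $d_b(c')<d_a(c')$, then $d_b(c')=j$ and the length is $2j+1$. The change is $(q+1-2j)_+/(q+1)$, which forces $2j+1\le q$.

So the edge lies on a path of length at most $q$ from $a$ to $b$. Each source therefore serves at most $qL$ edges of $G$, and the lower bound follows.

**VC dimension.** Fix $n$ points of $\chi$, let $U$ be the set of their first coordinates, and put $R=\lfloor q/2\rfloor$. Call $(\min\{d_a(c),R+1\})_{c\in U}$ the *profile* of $a$. The values of $h_{ab}$ on the points are determined by the profiles of $a$ and $b$ and by whether $a<b$.

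Let $W$ consist of $U$ and all vertices on paths of length at most $q$ between two vertices of $U$. Then $|W|\le n+qLn^2$.

Suppose $U_a=\{c\in U:d_a(c)\le R\}$ is nonempty. Let $w$ be its lowest common ancestor in a breadth-first tree rooted at $a$. Either $w\in U_a$, or $w$ lies on a tree path of length at most $2R$ between two members of $U_a$. In both cases $w\in W$. Moreover $d_a(w)+d_w(c)\ge d_a(c)$ for every $c$, with equality on $U_a$. So the pair $(w,d_a(w))$ determines the profile of $a$.

Hence $\mathcal H$ has at most $2(1+(R+1)|W|)^2=O_q(n^4)$ patterns on the $n$ points. This is less than $2^n$ once $n$ is large in terms of $q$. ∎

### 6.2 Proof of Theorem 2

We first give three tools, which Section 6.3 also uses.

**Overlap.** Let $u_1,\dots,u_n$ be $[0,1]$-valued random variables with means at least $\gamma$, where $n\ge2/\gamma$. Then
$$\mathbb E[u_ju_l]\ge\gamma^2/2\quad\text{for some }j\ne l. \tag{6.2}$$
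Indeed, $\Sigma=\sum_j\mathbb Eu_j\ge n\gamma\ge2$, so $\sum_{j\ne l}\mathbb E[u_ju_l]\ge\Sigma^2-\Sigma\ge n^2\gamma^2/2$.

**Splitting.** Given a set of $m\ge K$ tasks, put $D=\lceil2m/K\rceil$. Replace each class $c$ by $\lceil\deg(c)/D\rceil$ copies, and share its edges among them so that each copy receives at most $D$. The resulting graph has at most $2K$ vertices and maximum degree at most $3m/K$. Each vertex keeps the distribution of its class, and distinct edges are still distinct tasks.

**Doubling.** The *join* of two walks with the same last vertex is the first walk followed by the reverse of the second.

**Lemma 1** *Let $q=2^k$ and let $n_0,\dots,n_k\ge2$ be integers. There is a constant $C\ge1$, depending only on these numbers, with the following property. Consider a graph with at most $2K$ vertices, $m>CK^{1+1/q}$ edges and maximum degree at most $3m/K$. Suppose some of its walks are called heavy, so that:*

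*(a) all walks of length one are heavy, and the reverse of a heavy walk is heavy;*

*(b) for $0\le i\le k$, every list of $n_i$ heavy walks of length $2^i$ with a common last vertex, repetitions allowed, has two entries whose join is heavy.*

*Then there are two distinct paths of length $q$, with the same first vertex and the same last vertex, whose join is heavy.*

*Proof.* Let $2Kx_i$ be the number of heavy walks of length $2^i$, so $x_0=m/K$. Suppose $N$ of them end at a given vertex. By (b), each has a heavy join with itself. Also by (b), the graph that connects two of them when their join is heavy has no independent set of size $n_i$. By Turán's theorem, at least $N^2/n_i$ ordered pairs, including the diagonal ones, have a heavy join.

Summing over vertices and using Cauchy–Schwarz gives $x_{i+1}\ge x_i^2/n_i$. Thus $x_k\ge\beta(m/K)^q$, where $\beta>0$ depends only on the $n_i$.

At most $2Kq^2(3m/K)^{q-1}$ walks of length $q$ repeat a vertex. For large $C$ there are therefore at least $K\beta(m/K)^q$ heavy paths of length $q$. Some ordered pair of endpoints has at least $\beta(m/K)^q/(4K)\ge\beta C^q/4\ge n_k$ of them. Apply (b) to $n_k$ distinct ones. ∎

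**Upper bound.** Assume $\tau\ge4$, since otherwise the bound is trivial. Choose $q=2^k$ with $\tau/8<q\le\tau/4$, so that $r\ge\Delta^{-4q}$. Call a set $F$ of tasks *irredundant* if no $e\in F$ is served by $F\setminus\{e\}$.

**Lemma 2** *In a separable pool, every irredundant set has $O(K^{1+1/q})$ tasks.*

*Proof.* Define
$$\gamma_i=2\Delta^{2^i},\qquad n_i=\lceil2/\gamma_i\rceil,\qquad w_{k+1}=1,\qquad w_i=\binom{n_i}2w_{i+1}.$$
Then $\gamma_{i+1}=\gamma_i^2/2$. Also $\binom{n_i}2\le\Delta^{-2^{i+1}}$, so $w_0\le\Delta^{-4q}\le r$. Suppose $F$ is irredundant and has more than $CK^{1+1/q}$ tasks, with $C$ from Lemma 1. Split its vertices as above.

For $T\subseteq F$, let $\mu_c^T$ be the law of $(h_t(x))_{t\in T}$ under $x\sim\mu_c$. Consider a walk $c_0,\dots,c_\ell$ with edges $e_1,\dots,e_\ell$. A *$T$-chain* on it is a nonnegative measure on sequences $(z_0,\dots,z_\ell)$ of elements of $\{0,1\}^T$ such that:

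1. the marginal of $z_j$ is pointwise at most $\mu_{c_j}^T$;
2. on the support, $z_{j-1}$ and $z_j$ agree in all coordinates of $T\setminus\{e_j\}$.

Deleting coordinates turns a $T$-chain into a $T'$-chain of the same mass for any $T'\subseteq T$. Call a walk of length $2^i$ *heavy* if it has a $T$-chain of mass at least $\gamma_i$ for every $T\subseteq F$ with $|T|\le w_i$. This is invariant under reversal.

*Verifying (a).* Let $e=\{a,b\}$, $|T|\le w_0$ and $T'=T\setminus\{e\}$. The best classifier based on $T'$ has error $\frac12\sum_z\min\{\mu_a^{T'}(z),\mu_b^{T'}(z)\}$ on $e$. By irredundancy this exceeds $\Delta$. Put mass $\min\{\mu_a^{T'}(z),\mu_b^{T'}(z)\}$ on the pair $(z,z)$. If $e\in T$, fill in coordinate $e$ of the two entries using its conditional laws given $z$ under $\mu_a$ and $\mu_b$. The result is a $T$-chain of mass greater than $2\Delta=\gamma_0$.

*Verifying (b).* Let $P_1,\dots,P_{n_i}$ be heavy walks of length $2^i$ ending at $c$. Suppose no two entries have a heavy join. For each pair $j<l$, choose a set $T_{jl}$ of size at most $w_{i+1}$ that witnesses this. The union $T$ of these sets has size at most $w_i$. So each $P_j$ has a $T$-chain $\pi_j$ of mass at least $\gamma_i$.

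Write the last marginal of $\pi_j$ as $u_j\mu_c^T$, with $0\le u_j\le1$. By (6.2), $\mu_c^T(u_ju_l)\ge\gamma_{i+1}$ for some $j<l$. For sequences $\mathbf z,\mathbf z'$ with the same last entry $z$, give their join the mass
$$\pi_j(\mathbf z)\,\pi_l(\mathbf z')/\mu_c^T(z),$$
with $0/0=0$. The marginals of this measure on the two halves are at most $\pi_j$ and $\pi_l$. It is therefore a $T$-chain on the joined walk, and its mass is $\mu_c^T(u_ju_l)\ge\gamma_{i+1}$. Restricting it to $T_{jl}$ contradicts the choice of $T_{jl}$.

*The contradiction.* Lemma 1 gives distinct paths $P,P'$ with common endpoints and a heavy join. Let $b$ be the vertex at which they first diverge, and let $e=\{b,a\}$ be the next edge of $P$. Since both are paths, $e$ occurs only once in the join. The join has an $\{e\}$-chain of positive mass.

By condition 2, the single bit of this chain stays constant from $a$ to the end of $P$, and then back along $P'$ to $b$. By separability, $\mu_a^{\{e\}}$ and $\mu_b^{\{e\}}$ are point masses at different bits. This contradicts condition 1. ∎

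Let the integer $M=O(K^{1+1/q})$ bound the size of irredundant sets, and let $G$ be the set of currently unserved tasks. If $|G|\le2M$, add all of $G$ to the library.

Otherwise draw a uniform $A\subseteq G$ of size $2M$ and a uniform $e\in A$. The tasks $e'\in A$ that are not served by $A\setminus\{e'\}$ form an irredundant set. So $B=A\setminus\{e\}$ serves $e$ with probability at least $1/2$. Given $B$, the task $e$ is uniform in $G\setminus B$. Hence some $B$ serves at least half of $G$, and we add it to the library.

After $O(\log K)$ repetitions all tasks are served. The library has size $O(K^{1+1/q}\log K)$, which is $O(K^{1+8/\tau})$ because $1/q<8/\tau$.

**Lower bound.** Put $p=\sqrt{2\Delta}$, $R=\lceil4\tau\rceil+9$ and $g=4R+2\le16\tau+42$. Since $p^4\le\Delta$, $p^8\le1/16$ and $p<3/4$, we have
$$p-4rp^R\ge\tfrac34p>2\Delta. \tag{6.3}$$
Take a graph $G=([K],E)$ with $\Omega(K^{1+1/g})$ edges and no cycle of length at most $g$. Such a graph exists by the usual deletion argument, because a random graph with edge probability $K^{1/g-1}$ has $O(K)$ such cycles in expectation.

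Let $\omega\subseteq E$ keep each edge independently with probability $p$, and let $\mu_c$ be the law of $(c,\omega)$. Writing $d^\omega_a(c)$ for distance in $\omega$, define
$$s_a(c,\omega)=\big(R+1-d_a^\omega(c)\big)_++\frac a{2K},\qquad h_{ab}=\mathbf 1[s_a>s_b].$$
With $\mathcal H=\{h_{ab}\}$, this is a separable pool.

Two vertices of $G$ are joined by at most one path of length at most $2R+1$. So if $|S|<|E|/(2R+1)$, some edge $e=\{c,c'\}$ lies on no such path between the two classes of any source in $S$. We show that $S$ does not serve $e$.

Fix $\{a,b\}\in S$ and $\omega\ni e$, and put $d=\min(d_a^\omega,d_b^\omega)$. Suppose that $h_{ab}$ differs at $(c,\omega)$ and $(c',\omega)$, say with values $1$ and $0$.

- The numbers $d(c)$ and $d(c')$ cannot both exceed $R$, since both outputs would then be $\mathbf 1[a>b]$.
- They cannot both be at most $R$. In that case the output would be $1$ along a shortest $\omega$-path from $a$ to $c$, and $0$ along one from $c'$ to $b$. These disjoint paths and $e$ would form a path from $a$ to $b$ of length at most $2R+1$.

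So $d(c)=R$ or $d(c')=R$. This requires one of at most four fixed paths of length $R$ to lie in $\omega$, which has probability at most $4p^R$.

By (6.3), any $r$ sources in $S$ give identical outputs at $(c,\omega)$ and $(c',\omega)$ with probability greater than $2\Delta$. On that event, any function of the outputs misclassifies one of the two points. Its error on $e$ therefore exceeds $\Delta$. ∎

### 6.3 Proof of Theorem 3

Choose $q=2^k\ge1/\varepsilon$, and set
$$\delta=\frac\Delta4,\quad\gamma_0=\delta^2,\quad\gamma_{i+1}=\frac{\delta^{2q}\gamma_i^2}4,\quad\xi=\frac{\delta\gamma_{k+1}}5,\quad\eta=\frac{\delta^{2q}\xi}4.$$
Write $\mathbb E_e$ for expectation under $\mathbb P_e$. Conditioning on, or being a function of, a set $T$ of sources refers to the outputs $(h_t(x))_{t\in T}$. Define
$$\Phi_e(T)=\mathbb E_e\big\|\mathbb E_e[(y,\,h_e,\,yh_e)\mid T]\big\|^2\in[0,3].$$

**Construction.** Let $r_0=0$ and $r_{j+1}=2qr_j+1$. Initially $S=\emptyset$, and every task $e$ is open with $T_e=\emptyset$. In round $j=0,1,\dots$, visit each open task once and apply the first rule that fits.

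1. If some function of $T_e$ has excess risk at most $\Delta$ on $e$, close $e$.
2. If there is $T'$ with $T_e\subseteq T'\subseteq S$, $|T'|\le r_{j+1}$ and $\Phi_e(T')>\Phi_e(T_e)+\eta^2$, replace $T_e$ by $T'$.
3. Otherwise, add $e$ to $S$ and close it.

All tasks are closed after $J=\lceil3/\eta^2\rceil+1$ rounds, and $S$ then serves them with $r=r_J$. It remains to show that the set $F$ of tasks added in any one round $j$ has size $O(K^{1+1/q})$. For $e\in F$, the set $T_e$ has at most $r_j$ elements, all added before round $j$.

**One edge.** Let $e=\{a,b\}\in F$, with label $1$ for class $a$. Put $p=\mathbb E_e[y\mid T_e]$ and $v=\operatorname{Cov}_e(y,h_e\mid T_e)$, both zero on null cells. Rule 1 failed for the classifier $g=\mathbf 1[p\ge1/2]$. Since $(2p-1)(h_e-g)\le0$,
$$\Delta<\mathbb E_e[(2y-1)(h_e-g)]\le2\,\mathbb E_e[(y-p)(h_e-g)]=2\,\mathbb E_e[v].$$
Let $A_e=\{v\ge\delta\}$. As $v\le p(1-p)\le1/4$, we get $\mathbb P_e(A_e)\ge\Delta$, and $\delta\le p\le1-\delta$ on $A_e$. Hence
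$$\min\{\mu_a(A_e),\mu_b(A_e)\}\ge2\delta\Delta\ge\gamma_0. \tag{6.4}$$

Let $T'\supseteq T_e$ consist of at most $r_{j+1}$ sources added before $e$, and let $\phi$ be a function of $T'$ with $|\phi|\le1$. Rule 2 failed, so passing from $T_e$ to $T'$ changes the conditional means of $y$, $h_e$ and $yh_e$ by at most $\eta$ in $L_2$. Therefore
$$|\mathbb E_e[\phi(y-p)]|\le\eta,\qquad|\mathbb E_e[\phi(y-p)h_e]-\mathbb E_e[\phi v]|\le2\eta. \tag{6.5}$$
Suppose also that $\phi$ vanishes outside $A_e$. Applying the first inequality to $\delta\phi/p$ gives
$$|\mu_b(\phi)-\mu_a(\kappa_{ab}\phi)|\le2\eta/\delta,\qquad\text{where }\kappa_{ab}=\frac{1-p}p\in[\delta,1/\delta]\text{ on }A_e.$$
The same holds with $a$ and $b$ exchanged and $\kappa_{ba}=1/\kappa_{ab}$.

**Walks.** Let $Z\subseteq F$ have at most $2q$ edges, and put $A_Z=\bigcap_{e\in Z}A_e$ and $T_Z=\bigcup_{e\in Z}T_e$. Consider a walk in $Z$ from $c$ to $c'$ of length at most $2q$, and let $\kappa$ be the product of its ratios. Then $\kappa\ge\delta^{2q}$ on $A_Z$. Iterating the last estimate gives
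$$|\mu_{c'}(\phi)-\mu_c(\kappa\phi)|\le2\eta\sum_{i=1}^{2q}\delta^{-i}\le\xi \tag{6.6}$$
for every function $\phi$ of $T_Z$ that vanishes outside $A_Z$ and has $|\phi|\le1$. Since $|T_Z|+1\le r_{j+1}$, the function $\phi$ may also depend on one further source, provided that source was added before every edge of the walk.

**A heavy cycle.** Suppose $|F|>CK^{1+1/q}$, with $C$ from Lemma 1 for $n_i=\lceil2/\gamma_i\rceil$, and split the vertices. Call a walk of length $2^i$ with edge set $Z$ *heavy* if $\mu_c(A_Z)\ge\gamma_i$ at each of its vertices $c$.

Condition (a) follows from (6.4). For (b), inequality (6.2) gives two walks whose sets intersect in measure at least $\gamma_i^2/2$ at their common last vertex. By (6.6), this intersection has measure at least $\delta^{2q}\gamma_i^2/2-\xi\ge\gamma_{i+1}$ at every vertex of the join.

Lemma 1 now gives two distinct paths with common endpoints and a heavy join. Their union contains a cycle $Z$ of length at most $2q$. The set $B=A_Z$ satisfies $\mu_c(B)\ge\gamma_{k+1}$ at every vertex $c$ of this cycle.

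**The contradiction.** Let $e=\{a,b\}$ be the edge of $Z$ that was added first, with $p$ and $v$ as above. Let $\kappa$ be the product of the ratios along the rest of the cycle from $a$ to $b$. Apply (6.6) to both routes from $a$ to $b$, with $\phi=\mathbf 1_B\operatorname{sgn}(\kappa_{ab}-\kappa)$. This gives
$$\mu_a(\mathbf 1_B|\kappa_{ab}-\kappa|)\le2\xi.$$
Along the longer route we may also use $\phi=\mathbf 1_B\,p\,h_e$. Consequently
$$2\,\mathbb E_e[\mathbf 1_B(y-p)h_e]=\mu_a(\kappa_{ab}\mathbf 1_Bph_e)-\mu_b(\mathbf 1_Bph_e)\le3\xi.$$
Since $v\ge\delta$ on $B$, the second inequality in (6.5) yields
$$\tfrac\delta2\,\mu_a(B)\le\mathbb E_e[\mathbf 1_Bv]\le\tfrac32\xi+2\eta\le2\xi.$$
Thus $\mu_a(B)\le4\xi/\delta<\gamma_{k+1}$, a contradiction. Each round therefore adds at most $CK^{1+1/q}$ sources, and $|S|\le JCK^{1+\varepsilon}$. ∎
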